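# The order of a tree eigenvalue is NP-hard to approximate within any factor below 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a tree eigenvalue is the number of nodes of the smallest tree having this eigenvalue. Golinelli used it to classify the delta peaks in the spectrum of large random trees, and asked whether it can be found without enumerating smaller trees. We show that, given a tree and one of its eigenvalues, it is NP-hard to approximate the order within any constant factor below $3/2$. Moreover it is NP-complete to decide whether the largest eigenvalue of a given tree occurs in a smaller tree. Both results use trees of unbounded degree. They rest on an unconditional lower bound: for certain explicit numbers close to $\sqrt K$, a tree with this eigenvalue either has a prescribed form or has at least about $3K/2$ nodes. In this last statement the constant $3/2$ is optimal.

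## 1 Introduction

The spectral density of a large random tree has a delta peak at every eigenvalue of a finite tree [Golinelli, 2003]. These numbers are now known to be exactly the totally real algebraic integers [Salez, 2015]. The peaks have very different heights, and Golinelli sorted them by the *order* $d(\lambda)$, the number of nodes of the smallest tree with eigenvalue $\lambda$. His leading estimate of a height contains the factor $e^{-2d(\lambda)}$, and most of the strictly localized eigenvectors in his simulations occupy $2d(\lambda)$ nodes. Under the name *tree-complexity*, the same quantity restricts the possible atoms of unimodular random trees [Salez, 2020].

In Sect. 5.2 of his paper, Golinelli asks how to find the order of an eigenvalue of a given tree $T$ without listing all smaller trees. His partial answer is to delete the nodes where an eigenvector vanishes. This gives nothing when $T$ is *$\lambda$-pure*, that is, when the eigenvector has no zero coordinate. We show that, unless P = NP, there is no efficient answer, even an approximate one.

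**Theorem 1.** *For every $\varepsilon>0$, a polynomial-time algorithm transforms a 3-SAT formula into an integer $K$, a number $\lambda$ and a $\lambda$-pure tree $T$ such that*

- *$d(\lambda)\le(1+\varepsilon)K$ if the formula is satisfiable;*
- *$d(\lambda)\ge(\frac32-\varepsilon)K$ if it is not.*

*Hence it is NP-hard to approximate the order of an eigenvalue of a given tree within any constant factor below $3/2$.*

**Theorem 2.** *It is NP-complete to decide, given a tree $T$, whether its largest eigenvalue is an eigenvalue of a tree with fewer nodes.*

We know of no earlier hardness result for the order. The closest published result that we know is the NP-hardness of the real nonnegative inverse eigenvalue problem [Borobia and Canogar, 2017]. There the whole spectrum is prescribed and the matrix entries are arbitrary nonnegative reals. Here only one eigenvalue is given. Its algebraic conjugates give an elementary lower bound on $d(\lambda)$, but for our numbers this bound is $(1+o(1))K$ whether or not the formula is satisfiable. The main task is therefore to control trees with almost $K/2$ spare nodes and many unknown eigenvalues.

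Some ingredients come from other works. Trees made of one node joined to branches with spectrum in $[-2,2]$ are used to construct Salem numbers [McKee and Smyth, 2005]. Our encoding of a formula moves integers between tables in one and two variables. Such moves are standard in weighted constraint satisfaction, where optimizing them is NP-hard [Cooper and Schiex, 2004]. The change of sign in Appendix A follows Step 2 of [Salez, 2015] and is related to Golinelli's "2+1" process.

Sect. 2 fixes the notation. The lower bound is proved in Sect. 3. In Sect. 4 a formula is encoded in the spectral measure of a forest of linear trees, and Sect. 5 deduces the two theorems. Appendix A builds the tree $T$ of Theorem 1. Appendix B deals with exact computation.

## 2 Definitions and generalities

Trees are finite, and their eigenvalues are those of the adjacency matrix $A$. The spectrum of a forest with $E$ edges is symmetric about zero, and $\operatorname{Tr}A^2=2E$. Therefore
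$$\sum_{\lambda_i>0}\lambda_i^2=E,\qquad \|A\|^2\le E. \tag{1}$$

A *rooted forest* $\Phi$ has one root in each of its trees. Let $\omega$ be the indicator vector of the roots. The *measure* $\sigma_\Phi$ of the forest is defined by
$$\int f\,d\sigma_\Phi=\langle\omega,f(A)\omega\rangle .$$
It is symmetric, has integer moments, and is the sum of the measures of the trees of $\Phi$. By the Perron–Frobenius theorem, the largest eigenvalue of each tree is an atom of $\sigma_\Phi$.

For a symmetric measure $\sigma$ we write
$$G_\sigma(x)=\int\frac{d\sigma(t)}{x-t}=x\int\frac{d\sigma(t)}{x^2-t^2},$$
and $G_\Phi$ when $\sigma=\sigma_\Phi$.

Let $U$ be a tree rooted at $h$, and let $\Phi=U-h$ be rooted at the neighbors of $h$. The Schur complement formula gives $G_U(x)=1/(x-G_\Phi(x))$. It also shows that a number $\lambda$ outside the spectrum of $\Phi$ is an eigenvalue of $U$ if and only if
$$\lambda=G_\Phi(\lambda). \tag{2}$$

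The Chebyshev polynomials are normalized by $C_j(2\cos\theta)=2\cos j\theta$. For $j\ge1$, $C_j$ is monic of degree $j$ and has the parity of $j$.

We use one classification theorem [Smith, 1970; Brouwer and Haemers, 2012, Sect. 3.1]. A tree whose largest eigenvalue is less than $2$ is a linear tree $A_k$ or one of the Dynkin diagrams $D_k,E_6,E_7,E_8$. This eigenvalue is $2\cos(\pi/c)$, where $c$ is respectively $k+1$, $2k-2$, $12$, $18$, $30$. In particular, *if $c$ is odd, the tree is linear and has $c-1$ nodes.*

As input to an algorithm, an eigenvalue of a tree is given by the tree and by its rank in the spectrum.

## 3 Small trees with a large eigenvalue

A tree with eigenvalue $\lambda$ has at least $\lambda^2$ edges. We show that, for suitable $\lambda$ and up to about $\frac32\lambda^2$ edges, this single eigenvalue determines a whole spectral measure.

Let $\rho$ be a nonnegative symmetric measure supported on at most $L$ points of $[-2,2]$. Assume that all its moments are integers, including its mass $M$. We do not assume that $\rho$ comes from a forest. For an integer $K\ge5$, define $\lambda>2$ by
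$$\lambda=\frac K\lambda+G_\rho(\lambda). \tag{3}$$
The right-hand side decreases on $(2,\infty)$, so there is a unique solution, and $\lambda^2\ge K$.

**Theorem 3.** *With $\rho$ and $\lambda$ as above, let $U$ be a tree with eigenvalue $\lambda$ whose number of edges satisfies*
$$E\le\tfrac32K-128(L+1)M^2-10. \tag{4}$$
*Then $U$ has a node $h$ such that the measure of $U-h$ is $K\delta_0+\rho$.*

Put $y=\lambda^2$ and $\sigma=K\delta_0+\rho$. By Eq. (1), $E\ge y\ge K$. Together with Eq. (4) this gives $K\ge256(L+1)M^2+20$, and so
$$y-4>64M. \tag{5}$$

### 3.1 Existence of a hub

Let $h$ be a node of maximal degree $\Delta$. Counting closed walks of length 4, with $d_v$ the degree of $v$, we get
$$y^2\le\tfrac12\operatorname{Tr}A^4=E+\sum_v d_v(d_v-1)\le(\Delta+1)E,$$
because $\sum_v(d_v-1)=E-1$. As $E\le\frac32y-10$, it follows that $\Delta\ge\frac23y-1$. The forest $\Phi=U-h$ thus has $s=E-\Delta<\frac56y$ edges.

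By Eq. (1), the measure $\sigma'=\sigma_\Phi$ is supported where $t^2\le s<y$. So Eq. (2) applies, and with Eq. (3) it gives
$$\int\frac{d\sigma'(t)}{y-t^2}=1=\int\frac{d\sigma(t)}{y-t^2}. \tag{6}$$
The mass of $\sigma'$ is $\Delta$. Its second moment is the number of children of the roots, which is at most $s$. Hence
$$y=\Delta+\int\frac{t^2\,d\sigma'(t)}{y-t^2}\le\Delta+\frac{s}{y-s}\le\Delta+5 .$$
This improves the bound on $s$ to $s\le E-K+5$. By Eq. (4),
$$2s+256(L+1)M^2<y. \tag{7}$$

### 3.2 Moments at the hub

We prove by induction that $\sigma'$ and $\sigma$ have the same moment of degree $2j$ for $0\le j\le L+1$. Their odd moments vanish.

Define
$$p_0=1,\qquad p_1=t,\qquad p_i=t\,C_{i-1}(t)\quad(i\ge2).$$
The polynomial $p_i$ is monic of degree $i$, its square is even, and $|p_i|\le4$ on $[-2,2]$. For $i\ge1$ it vanishes at zero, so
$$\int p_i^2\,d\sigma\le16M\qquad(i\ge1). \tag{8}$$

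Suppose that the moments of degree less than $2j$ agree. The difference of the next ones is the integer
$$D=\int p_j^2\,d(\sigma'-\sigma).$$
The quotient $\big(p_j(t)^2-p_j(\lambda)^2\big)/(y-t^2)$ is a polynomial of degree less than $2j$, equal to zero if $j=0$. The induction hypothesis and Eq. (6) therefore give
$$\int\frac{p_j(t)^2}{y-t^2}\,d(\sigma'-\sigma)=0 .$$
Multiply by $y$ and use $y/(y-t^2)=1+t^2/(y-t^2)$. We obtain
$$D=I(\sigma)-I(\sigma'),\qquad I(\nu)=\int\frac{t^2p_j(t)^2}{y-t^2}\,d\nu(t).$$
Both terms are nonnegative. It is enough to show that both are less than 1.

First, $I(\sigma)\le64M/(y-4)<1$ by Eq. (5). This already gives $D\le0$.

Now let $A$ be the adjacency matrix of $\Phi$, and put $\psi_i=p_i(A)\omega$. The induction hypothesis, the inequality $D\le0$ and Eq. (8) imply
$$\|\psi_i\|^2\le16M\qquad(1\le i\le j).$$
A node at depth $i$ is reached from the roots by exactly one walk of length $i$ and by no shorter walk. So $\psi_i$ equals 1 at depth $i$, and it vanishes at greater depths. Consequently there are at most $16M$ nodes at each depth $1,\dots,j$.

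Let $A_j$ be the adjacency matrix of the forest truncated at depth $j$. This forest has at most $16jM$ edges, so $\|A_j\|^2\le16jM$. The vector $A\psi_j$ is the orthogonal sum of $A_j\psi_j$ and the indicator of depth $j+1$. Therefore
$$\|A\psi_j\|^2\le256jM^2+s.$$
This also holds for $j=0$, since $A_0=0$. By Eq. (7),
$$I(\sigma')\le\frac{\|A\psi_j\|^2}{y-s}\le\frac{256(L+1)M^2+s}{y-s}<1 .$$
Hence $D=0$, and the induction is complete.

Finally, let $Q$ be the monic polynomial with simple zeros at the atoms of $\sigma$. Its degree is at most $L+1$, so $\int Q^2d\sigma'=\int Q^2d\sigma=0$. Thus $\sigma'$ is carried by the same points. Integrating the Lagrange polynomials of these points shows that the weights agree. This proves Theorem 3. ∎

### 3.3 The constant 3/2

Take $\rho=0$ and $K$ even, so that $\lambda=\sqrt K$. Theorem 3 says that the star with $K$ leaves is the only possible tree with this eigenvalue and at most $\frac32K-10$ edges.

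Now join two nodes carrying $K-2$ and $K/2$ leaves. This tree has $\frac32K-1$ edges. It satisfies Eq. (2), because
$$\frac{K-2}{\lambda}+\frac1{\lambda-K/(2\lambda)}=\frac K\lambda=\lambda .$$
So $3/2$ cannot be replaced by a larger constant in Theorem 3.

## 4 Forests of linear trees

Theorem 3 leads us to ask whether a given measure comes from a forest. We show that this question contains satisfiability.

### 4.1 Tables

Let $n\ge3$ be odd. Let $\sigma_{n,k}$ be the measure of the linear tree with nodes $1,\dots,n-1$, rooted at $k$. It gives weight $\frac2n\sin^2(\pi ak/n)$ to $2\cos(\pi a/n)$, for $0<a<n$. It has no atom at zero, and $\sigma_{n,k}=\sigma_{n,n-k}$. For $j\ge0$,
$$\int C_{2j}\,d\sigma_{n,k}=\frac2n\sum_{a=0}^{n-1}\Big(1-\cos\frac{2\pi ak}n\Big)\cos\frac{2\pi aj}n=2\cdot\mathbf 1_{j\equiv0}-\mathbf 1_{j\equiv k}-\mathbf 1_{j\equiv-k}, \tag{9}$$
with congruences modulo $n$.

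A *table* of modulus $n$ is an even function $m:\mathbb Z/n\mathbb Z\to\mathbb Z$ with sum zero. It is determined by its values at the nonzero residues. We call it *positive* if these values are all $\ge0$. We associate with $m$ the signed measure
$$\sigma[m]=\sum_{0<k<n/2}m(k)\,\sigma_{n,k},$$
whose mass is $|m|:=-m(0)/2$. Positive tables correspond exactly to forests of rooted linear trees on $n-1$ nodes, and then $|m|$ is the number of trees. By Eq. (9),
$$\int C_{2j}\,d\sigma[m]=-m(j). \tag{10}$$

Let $\mathcal N$ be a finite set of odd integers greater than 1 which contains every divisor greater than 1 of its members. Two families of tables $(m_n)$ and $(m'_n)$, indexed by their moduli $n\in\mathcal N$, are *equivalent* if
$$\sum_n m_n(j)=\sum_n m'_n(j)\qquad\text{for all integers } j .$$
By Eq. (10), this means that they have the same total measure.

**Lemma 1.** *Let $\rho=\sum_{n\in\mathcal N}\sigma[m_n]$. A rooted forest has measure $K\delta_0+\rho$ if and only if it consists of $K$ isolated nodes and the linear trees of a positive family equivalent to $(m_n)$.*

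*Proof.* Such a forest clearly has this measure. Conversely, take a tree with at least two nodes in a forest with this measure. Its largest eigenvalue is an atom of $\rho$, so it equals $2\cos(\pi a/n)$ with $n\in\mathcal N$ and $0<a<n$. By the classification in Sect. 2, it also equals $2\cos(\pi/c)$. Then $n=ac$, so $c$ is odd and belongs to $\mathcal N$. The tree is therefore linear on $c-1$ nodes.

These trees put no weight at zero. Hence there are exactly $K$ isolated nodes, and the other trees have total measure $\rho$. ∎

### 4.2 Formulas and allocations

Consider a formula in conjunctive normal form, in which each clause has between 2 and 4 literals, on distinct variables. Variables and clauses are called *sites*. An *occurrence* $e=(i,c)$ of the variable $i$ in the clause $c$ has the two sites $i$ and $c$. The sites own *resources*, as follows.

- A clause with $k$ literals owns one resource of capacity $k-1$. All its occurrences need it.
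- A variable owns one resource of capacity 1 for each pair made of a positive and a negative occurrence. These two occurrences need it.
- A variable may also own *private* resources of capacity 1, each needed by a single occurrence. They are used only for Theorem 2.

An *allocation* gives each occurrence $e$ a nonnegative integer amount $u_{e,v}(r)$ of each resource $r$ at each of its two sites $v$. It must satisfy two conditions:

1. No capacity is exceeded.
2. At one or both of its sites, each occurrence receives at least one unit of every resource that it needs there.

A *selection* is a set of occurrences which meets every clause and contains no two opposite occurrences of a variable. Selections exist if and only if the formula is satisfiable.

A selection defines an allocation: the selected occurrences receive exactly what they need at their variable, and the others exactly what they need at their clause. Conversely, in any allocation, the occurrences which receive nothing at their clause form a selection. The allocation of this selection is nowhere larger than the original one. So *allocations exist if and only if the formula is satisfiable.*

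### 4.3 The measure of a formula

Let $H$ be twice the largest total capacity of a site. Choose $N\ge2H+6$, at least the number of sites plus the number of occurrences, and large enough to give each site $v$ its own prime $p_v\in(N/2,N]$. By the prime number theorem, $N$ can be taken polynomial in $H$ and in the length of the formula. Let $\mathcal N$ consist of the primes $p_v$ and of the products $p_ip_c$ for the occurrences $(i,c)$.

Label the resources of $v$ by distinct pairs $\pm r$ of residues modulo $p_v$, avoiding $0$ and $\pm1$. This is possible because $p_v>H+3$. An integer function on the resources of $v$ then becomes a table of modulus $p_v$, equal to zero at the other nonzero residues. In this way we regard as tables the capacities $b_v$, the amounts $u_{e,v}$, and the indicator $a_{e,v}$ of the resources needed by $e$ at $v$.

For a site $v$, put $m_v=b_v$. For an occurrence $e=(i,c)$, write the residues modulo $p_ip_c$ as pairs $(r,r')$ of residues modulo $p_i$ and $p_c$, and put
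$$m_e(r,r')=\begin{cases}-a_{e,i}(r)\,a_{e,c}(r')&\text{if } r\ne0 \text{ and } r'\ne0,\\ H&\text{if exactly one of } r,r' \text{ is } 0.\end{cases} \tag{11}$$
Let $\rho$ be the total measure of this family $m$.

**Lemma 2.** *The positive families equivalent to $m$ are exactly those given by*
$$m'_e(r,r')=m_e(r,r')+u_{e,i}(r)+u_{e,c}(r'),\qquad m'_v=m_v-\sum_{e\ni v}u_{e,v}, \tag{12}$$
*where $u$ is an allocation.*

*Proof.* For any tables $u_{e,v}$, Eq. (12) defines a family equivalent to $m$. Suppose that $u$ is an allocation. Condition 1 says that $m'_v$ is positive. Condition 2 gives $m'_e(r,r')\ge0$ for $r,r'\ne0$. When exactly one of $r,r'$ is zero, the same inequality follows from $u_{e,v}(0)\ge-H$.

Conversely, let $m'$ be positive and equivalent to $m$, and put $f=m'-m$. By the Chinese remainder theorem,
$$\sum_v f_v(r_v)+\sum_{e=(i,c)}f_e(r_i,r_c)=0 \tag{13}$$
for every choice of the residues $r_v$. Each term has mean zero.

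Let $u_{e,v}(r_v)$ be the mean of $f_e$ over its other argument. This is an even function of mean zero. Averaging Eq. (13) over all residues except $r_v$, and then over all except $r_i$ and $r_c$, gives
$$f_v=-\sum_{e\ni v}u_{e,v},\qquad f_e(r,r')=u_{e,i}(r)+u_{e,c}(r').$$
This is Eq. (12). It remains to show that $u$ is an allocation.

Since $f_e$ takes integer values, $u_{e,i}$ is congruent modulo 1 to a constant $\kappa$, and $u_{e,c}$ to $-\kappa$. Both have sum zero, so $p_i\kappa$ and $p_c\kappa$ are integers. Hence $\kappa$ is an integer, and the $u_{e,v}$ are tables.

Every table of $m$ vanishes at the residue 1. So when all $r_v=1$, the terms of Eq. (13) are nonnegative, and each of them is zero. In particular $u_{e,i}(1)=-u_{e,c}(1)$. Call this integer $\theta$. Positivity of $m'_e$ at the points $(r,1)$ gives
$$u_{e,i}(r)\ge\theta\quad(r\ne0),\qquad u_{e,i}(0)\ge\theta-H .$$
Summing over $r$ yields $p_i\theta\le H<p_i$, so $\theta\le0$. Exchanging $i$ and $c$ yields $\theta\ge0$. Thus $\theta=0$, and the tables $u_{e,v}$ are positive.

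Positivity of $m'_v$ now shows that they vanish at the nonzero residues which are not resources, and that Condition 1 holds. Positivity of $m'_e$ gives $u_{e,i}(r)+u_{e,c}(r')\ge1$ whenever $e$ needs $r$ at $i$ and $r'$ at $c$. This is Condition 2. ∎

Let $\Phi(u)$ be the forest of linear trees given by Eq. (12). Each unit given to $e=(i,c)$ at the site $v$ adds one to $|m'_e|$ and subtracts one from $|m'_v|$. So, up to a constant independent of $u$, the number of nodes of $\Phi(u)$ is
$$\operatorname{cost}(u)=\sum_{e=(i,c)}\ \sum_{v\in\{i,c\}}(p_ip_c-p_v)\,|u_{e,v}|. \tag{14}$$
Each unit costs between $N^2/8$ and $N^2$.

**Lemma 3.** *For every formula, satisfiable or not, $2\rho$ is the measure of an explicit forest $\Phi_2$ of linear trees.*

*Proof.* The family $2m$ is equivalent to the family
$$2m_e(r,r')+a_{e,i}(r)+a_{e,c}(r'),\qquad 2b_v-\sum_{e\ni v}a_{e,v}.$$
The first tables are positive because $a+a'-2aa'\ge0$ for $a,a'\in\{0,1\}$, and because $a_{e,v}(0)\ge-H$. The second tables are positive because the number of occurrences needing a resource is at most twice its capacity. ∎

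In particular $\rho$ is nonnegative. It is symmetric and has integer moments, being an integer combination of the $\sigma_{n,k}$. So Theorem 3 applies to it.

## 5 Order of the eigenvalue

There are at most $N$ moduli, each at most $N^2$. In Eqs. (11) and (12) and in Lemma 3, all values at nonzero residues are $O(N)$. The corresponding forests therefore have $O(N^4)$ trees and $O(N^6)$ nodes, with absolute constants. For $\rho$ we get $M=O(N^4)$ and $L=O(N^3)$.

Take $K=N^{12}$ and define $\lambda$ by Eq. (3). For an allocation $u$, let $T(u)$ be the tree made of one node joined to $K$ leaves and to the roots of $\Phi(u)$. It has $K+O(N^6)$ nodes. By Eq. (2), $\lambda$ is its only eigenvalue greater than 2.

Theorem 3 and Lemmas 1 and 2 give the converse, for an absolute constant $C$:

$(\ast)$ *Every tree with eigenvalue $\lambda$ and at most $\frac32K-CN^{11}$ nodes is $T(u)$ for some allocation $u$.*

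### 5.1 Approximation of the order

To prove Theorem 1, apply the construction to a 3-SAT formula with three distinct variables per clause, with no private resources. Satisfiability of such formulas is NP-complete [Garey and Johnson, 1979].

If the formula is satisfiable, an allocation exists, and $d(\lambda)\le K+O(N^6)$. Otherwise there is no allocation, and $(\ast)$ gives $d(\lambda)>\frac32K-CN^{11}$. Taking $N$ larger than a constant depending on $\varepsilon$ yields the two inequalities of the theorem.

In both cases, Appendix A constructs a $\lambda$-pure tree $T$ in polynomial time, without using an allocation. Appendix B locates $\lambda$ in its spectrum. ∎

The conjugates of $\lambda$ do not detect this gap. They are zeros of $x-K/x-G_\rho(x)$. Apart from $\pm\lambda$, this function has at most $L$ zeros, one between each pair of consecutive poles, so they lie in $(-2,2)$. The lower bound on the number of edges obtained by inserting the conjugates in Eq. (1) is thus at most $\lambda^2+4L=K+O(N^4)$.

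### 5.2 Minimal trees

We now prove Theorem 2. Membership in NP is shown in Appendix B.

Let $\varphi$ be a 3-SAT formula with variables $x_i$. We may assume that some clause has only negative literals. Otherwise $\varphi$ is satisfiable, and we output the linear tree on 5 nodes, whose largest eigenvalue $\sqrt3$ also belongs to the star on 4 nodes.

Introduce a new variable $z$, and let $\varphi'$ have the clauses
$$z\vee c\quad(c\text{ a clause of }\varphi),\qquad \bar z\vee x_i\quad(\text{all } i).$$
Its satisfying assignments are the one with all variables true, and those with $z$ false which satisfy $\varphi$.

Apply Sect. 4 to $\varphi'$. Let $J$ be the total capacity of the non-private resources. Give each positive occurrence of $z$ its own $8J+1$ private resources. Then $H$ and $N$ remain polynomial in the length of $\varphi$.

Any choice of a nonempty set of positive occurrences in each clause is a selection. The cost (14) is a sum over occurrences, so a cheapest selection of this kind can be found clause by clause. Let $u^*$ be its allocation. We output $T=T(u^*)$, whose largest eigenvalue is $\lambda$. We take $N$ large enough for $(\ast)$ to cover all trees smaller than $T$.

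Suppose that $\varphi$ is not satisfiable. Every selection extends to a satisfying assignment of $\varphi'$, so it contains only positive occurrences. Every allocation costs at least as much as some selection, hence at least as much as $u^*$. By $(\ast)$, no smaller tree has eigenvalue $\lambda$.

Suppose that $\varphi$ is satisfiable. A satisfying assignment with $z$ false gives an allocation $u$ which uses no private resource, so $\operatorname{cost}(u)\le JN^2$. On the other hand, $u^*$ selects $z$ in a clause whose other literals are all negative. Hence $\operatorname{cost}(u^*)\ge(8J+1)N^2/8>JN^2$. The tree $T(u)$ is smaller than $T$ and has eigenvalue $\lambda$. ∎

## 6 Conclusion

We have considered Golinelli's question about the order of a delta peak. Our results are the following.

- For the numbers $\lambda$ of Eq. (3), a tree with eigenvalue $\lambda$ and size within the bound (4) has a hub whose branches have a prescribed measure. The constant $3/2$ in this bound is optimal.
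- Unless P = NP, no polynomial-time algorithm approximates the order within a constant factor below $3/2$, even when it is given a pure tree with this eigenvalue.
- Deciding whether a tree is a smallest one for its largest eigenvalue is coNP-complete.

We do not know whether $3/2$ is the true threshold for approximation, or whether any constant factor can be reached in polynomial time. The proof needs a node of large degree, so it does not apply to trees of bounded degree. It also gives no hardness result for the limiting heights of the peaks, to which trees of all sizes contribute.

## Appendix A. A large pure tree

Here we construct a tree with eigenvalue $\lambda$ even when $\rho$ is not the measure of a forest. Separating the positive and negative coefficients in the family $m$ gives two forests of linear trees with
$$\rho=\sigma_{\Phi_+}-\sigma_{\Phi_-}.$$
Start from a node $h$ joined to $K$ leaves and to the roots of $\Phi_+$ and $\Phi_-$. Then join *each node* of $\Phi_-$ to $2K$ new leaves and to the roots of a new copy of the forest $\Phi_2$ of Lemma 3. The resulting tree $T$ has $O(N^{18})$ nodes.

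Root $T$ at $h$. For $v\ne h$ define, from the leaves upward,
$$g_v=\Big(\lambda-\sum_{w\text{ child of }v}g_w\Big)^{-1}.$$
On a leaf or an undecorated linear tree, these numbers are finite and positive because $\lambda>2$. At a node of $\Phi_-$, the added children contribute
$$\frac{2K}\lambda+2G_\rho(\lambda)=2\lambda .$$
The recursion on $\Phi_-$ is therefore the undecorated one with $\lambda$ replaced by $-\lambda$. By induction, each $g_v$ on $\Phi_-$ is the opposite of its undecorated value. So all the $g_v$ are finite and nonzero, and
$$\sum_{w\text{ child of }h}g_w=\frac K\lambda+G_{\Phi_+}(\lambda)-G_{\Phi_-}(\lambda)=\lambda .$$

Set $V_h=1$, and $V_w=g_wV_v$ for each child $w$ of a node $v$. The recursion gives the eigenvalue equation at every $v\ne h$, and the last identity gives it at $h$. No coordinate of $V$ is zero, so $T$ is $\lambda$-pure.

## Appendix B. Exact computation

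Characteristic polynomials of integer matrices and greatest common divisors of integer polynomials can be computed in polynomial time. Real roots of integer polynomials can be isolated and compared in polynomial time [Basu, Pollack and Roy, 2006].

The function $G_\rho=\frac12G_{\Phi_2}$ is half a sum of quotients of characteristic polynomials. So Eq. (3) presents $\lambda$ as the largest root of an integer polynomial computable in polynomial time. Comparing it with the roots of the characteristic polynomial of $T$ gives its rank.

In Theorem 2, the smaller tree is a certificate: one compares its eigenvalues with the largest eigenvalue of $T$. The problem therefore belongs to NP.
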